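# Privatizing Every Deterministic Algorithm Under the Sliding Window Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A service that analyzes only its most recent $w$ events must often do so privately and in little memory. Upadhyay (2019) asked what privacy costs in this sliding window model. We determine the worst-case cost over all problems that have small deterministic algorithms.

Every deterministic algorithm with $S$ bits of memory can be made $\varepsilon$-differentially private under continual release, with no assumption of sensitivity, smoothness or monotonicity. With $s\le w$ bits and events of polylogarithmic length, each private answer is correct for a window that differs from the true one in $\widetilde O(wS/(\varepsilon s))$ events. This tradeoff is optimal up to a factor $w^{o(1)}$, even for a single output of a total function. Thus, for polylogarithmic $S$ and constant $\varepsilon$, the optimal product of space and error is $w^{1\pm o(1)}$. We also show that no such transformation exists for randomized algorithms for general search problems.

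## 1. Introduction

Systems that monitor traffic, sales or symptoms usually care about the recent past. The *sliding window model* of Datar et al. (2002) captures this by asking for an answer about the last $w$ events, using far less memory than it takes to store them. When events come from individuals, the whole sequence of answers should also be differentially private.

Chan et al. (2012) and Upadhyay (2019) studied heavy hitters under both constraints. The latter paper also raised two general questions. Can an existing sliding window algorithm simply be made private? And how much space and accuracy does privacy cost in this model?

Later work answered the first question for several classes of numerical statistics with low sensitivity, and showed in other settings that privacy can require more memory (see Section 2). To our knowledge, no upper bound for arbitrary problems was known. It seemed possible that a deterministic polylogarithmic-space algorithm might have no private counterpart with sublinear space and sublinear error.

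Our main contribution is an answer to both questions for deterministic algorithms. We give one transformation that applies to all of them, and we prove that its tradeoff between space and error is optimal.

### 1.1. Formal Problem Description

A stream $x=(x_t)_{t\ge1}$ consists of events from a finite set $\mathcal X$. We write $x_{(a,b]}=(x_{a+1},\dots,x_b)$. The window at time $t$ is $x_{(t-w,t]}$, or the whole prefix if $t<w$. Hamming distance is denoted by $\operatorname{dist}$, and $\log$ is to base two.

A general problem has no numerical error, so we measure error on the input side, as is done for the inverse sensitivity mechanism (Asi & Duchi, 2020).

**Definition 1 (Distortion).** *A* sliding window problem $\mathcal P$ *assigns to every time $t$ and every possible window $u$ a nonempty set $\mathcal P_t(u)$ of correct answers. It is a* total function *if all these sets are singletons. The* distortion *of an answer $y$ at time $t$ on a stream $x$ is*
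$$\min\{\operatorname{dist}(u,x_{(t-w,t]}) : y\in\mathcal P_t(u)\}.$$

**Example 1.** Suppose the task is to estimate $g\ge0$ within $\alpha g+\eta$, and one event changes $g$ by at most $\Delta$. An answer with distortion $\tau$ has error at most $\alpha g+\eta+(1+\alpha)\Delta\tau$. For heavy hitters, distortion $\tau$ moves each frequency by at most $\tau$. For quantiles, it moves each rank by at most $\tau$. The definition remains meaningful when sensitivity is unbounded or answers are not numbers.

The *space* of an algorithm is the number of bits it keeps between events. The current time is public. A deterministic algorithm with space $S\ge1$ therefore consists of a set $Q$ of at most $2^S$ states, an initial state $q_0$, update maps $U_t:Q\times\mathcal X\to Q$, and output maps $O_t$ on $Q$. It *solves* $\mathcal P$ if its output is correct on every stream at every time. Our lower bounds allow unlimited computation and a free read-only random string.

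**Definition 2 (Event-level privacy).** *An algorithm $\mathfrak M$ is $(\varepsilon,\delta)$-differentially private if, for all streams $x,x'$ that differ in one event and every measurable set $C$ of output sequences,*
$$\Pr[\mathfrak M(x)\in C]\le e^\varepsilon\Pr[\mathfrak M(x')\in C]+\delta .$$
*When $\delta=0$, it is $\varepsilon$-differentially private.*

**Our Contributions.** Consider all problems with events of polylogarithmic length that can be solved deterministically in space $S$. For $\varepsilon\le 1$, the least distortion that can be guaranteed for all of them by $\varepsilon$-differentially private algorithms with space $s$ is
$$w^{1\pm o(1)}\cdot\min\Big\{1,\frac{S}{\varepsilon s}\Big\}.\tag{1}$$
This holds for $S\ge C\log^4w$, where $C$ is a constant, and for $S$ and $s$ up to $w^{1-o(1)}$.

- **Upper bound (Theorem 1).** It holds with pure privacy, an answer at every step, and an infinite stream. With linear space, the distortion is $O(S\log^2w/\varepsilon)$. This extends the binary tree mechanism from counters to arbitrary deterministic algorithms.
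- **Lower bound (Theorem 2).** It is unconditional, and holds for one output of a total function at a known time. For polylogarithmic $S$, it allows $\delta=c/w$ for a constant $c>0$.
- **Randomized algorithms (Theorem 3).** Some search problem has a randomized polylogarithmic-space algorithm, yet every private algorithm for it has space $w^{1-o(1)}$ or distortion $w^{1-o(1)}$.

**Challenges of a General Transformation.** The binary tree mechanism adds noise to sums over intervals and then adds the sums. The state of an arbitrary algorithm supports neither operation. One event can change it completely, and states computed on different intervals cannot be merged. One could privatize the map that an interval induces on states, but that map can take $S2^S$ bits to describe.

For the lower bound, a single event must matter a great deal to any small-space algorithm. Yet the instance must stay hard after changes to any $\tau$ events, where $\tau$ may be far larger than $s$.

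**Our Approach.** We privatize the memory of the algorithm. Given an already private state at the start of an interval, we sample a state at its end, favoring states that can be reached by changing few events. In the dyadic decomposition of time, each interval is needed from only *one* starting state. It therefore suffices to privatize $S$ bits per interval. Changes made to old events expire with those events, so the error does not grow with the stream.

In the lower bound, a short hint is the key for reading a long table. The correct key is disclosed only after the table has passed. A large memory can wait for the disclosure. A small memory must use a hint, and its answer then reveals which hint it used. We arrange hints in a binary tree whose tolerance to changes doubles at each level.

## 2. Prior related work

**General transformations.** Blocki et al. (2023a) and Tětek (2022) privatize a single numerical output of suitable approximation algorithms for low-sensitivity functions. Epasto et al. (2023) use the smooth histograms of Braverman & Ostrovsky (2010) to carry an already private continual algorithm over to sliding windows. Gogate et al. (2026) treat continual release of monotone low-sensitivity statistics, and note that their argument does not directly cover sliding windows. Cohen et al. (2026) treat low-sensitivity functions that have a linear sketch and an approximate triangle inequality.

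These results accept randomized algorithms, and within their scope they can give much better tradeoffs than (1). So can specialized algorithms, such as those of Blocki et al. (2023b) for heavy hitters. Theorem 1 needs determinism but assumes nothing about the problem. The privacy wrappers of Linder et al. (2025) also avoid sensitivity assumptions, but they query a function on subsets of a stored dataset.

**Space lower bounds.** The logarithmic lower bound of Upadhyay (2019) comes from a non-private communication problem. Dinur et al. (2023) separate private from non-private space exponentially, for efficient algorithms and under a cryptographic assumption. Epasto et al. (2026) prove an unconditional bound of nearly $T^{1/3}$ on streams of length $T$, for a promise problem under user-level privacy and continual release. Theorem 2 needs no assumption or promise, only event-level privacy, and only one short output. It also matches a universal upper bound.

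**Tools.** Our algorithm uses the dyadic intervals of Dwork et al. (2010) and Chan et al. (2011). It also uses the exponential mechanism of McSherry & Talwar (2007) with the inverse sensitivity score studied by Asi & Duchi (2020). Jones et al. (2018) apply a distance-based exponential mechanism to whole runs of a transition system. We need the following standard form.

**Lemma 1 (Exponential mechanism).** *Let $\phi:\mathcal X^a\to Q$ with $|Q|\le2^S$, and let $\lambda>0$. On input $u$, let $c_u(q)=\min\{\operatorname{dist}(u,u'):\phi(u')=q\}$. Sample $q$ from the image of $\phi$ with probability proportional to $e^{-\lambda c_u(q)}$. Then changing one event of $u$ changes each probability by a factor of at most $e^{2\lambda}$, and*
$$\mathbb E\,e^{\lambda c_u(q)/2}\le2^S .$$

*Proof.* One change moves every $c_u(q)$ by at most one. Each weight and the normalizing sum thus change by a factor of at most $e^\lambda$. The normalizing sum is at least one, because $c_u(\phi(u))=0$. The expectation is therefore at most $\sum_q e^{-\lambda c_u(q)/2}\le2^S$. □

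The lower bound borrows three ideas. Reading a long random string with a short key comes from the bounded storage model (Maurer, 1992), and chains of such keys appear in Dziembowski & Pietrzak (2007). Dinur et al. (2023) also use bounded leakage to prove lower bounds for privacy. Lemma 2 is a deterministic variant, for special queries, of the tensor codes of Gupta et al. (2024). Lemma 4 uses the multi-instance method for bounding the value of advice (Impagliazzo & Kabanets, 2010; Chung et al., 2020). We prove the versions we need.

## 3. Sliding Window and Privacy

### 3.1. Private Simulation Over the Entire Stream

Fix a block length $B=2^h$ with $2\le B\le2w$. For $t\ge1$, let $\operatorname{len}(t)$ be the largest power of two that divides $t$ and is at most $B$. Call $\pi(t)=t-\operatorname{len}(t)$ the *parent* of $t$.

> **Algorithm 1** PRIVATE-STATE$((x_t)_{t\ge1};\mathcal A;\varepsilon;B)$
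>
> **Require:** A deterministic algorithm $\mathcal A=(Q,q_0,(U_t),(O_t))$, privacy parameter $\varepsilon$, block length $B=2^h$.
>
> **Ensure:** An answer at every time $t$.
>
> On receiving $x_t$:
>
> 1. **Define** $\phi_t(u)$, for $u\in\mathcal X^{\operatorname{len}(t)}$, as the state that $\mathcal A$ reaches from $q_{\pi(t)}$ by reading $u$ at times $\pi(t)+1,\dots,t$.
> 2. **Score** each $q$ in the image of $\phi_t$ by $c_t(q)=\min\{\operatorname{dist}(u,x_{(\pi(t),t]}):\phi_t(u)=q\}$.
> 3. **Set** $\lambda_t=\varepsilon/4$ if $B$ divides $t$, and $\lambda_t=\varepsilon/(4h)$ otherwise.
> 4. **Sample** $q_t$ from the image of $\phi_t$ with probability proportional to $e^{-\lambda_tc_t(q)}$.
> 5. **Output** $O_t(q_t)$.

**Theorem 1.** *Let $\mathcal A$ be a deterministic algorithm that solves a sliding window problem $\mathcal P$ in space $S$. Then the following hold.*

1. PRIVATE-STATE *is $\varepsilon$-differentially private over the entire infinite stream.*
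2. *For every stream, time $t$ and $\beta\in(0,1)$, with probability at least $1-\beta$, the answer at time $t$ has distortion at most*
$$\frac8\varepsilon\Big(\big(\lceil w/B\rceil+h^2\big)S+(h+1)\ln\frac2\beta\Big).$$
3. *Its space is at most $B\lceil\log|\mathcal X|\rceil+(h+1)S$.*

*Proof.* We begin with accuracy. Call $t,\pi(t),\pi(\pi(t)),\dots,0$ the *chain* of $t$. Let $J$ be the set of its positive members that exceed $t-w$. This set depends only on $t$.

**Claim 1.** *The distortion at time $t$ is at most $\sum_{a\in J}c_a(q_a)$.*

*Proof.* The intervals $(\pi(a),a]$, for positive $a$ in the chain, partition $(0,t]$. On each of them, choose a word attaining $c_a(q_a)$. This word takes $\mathcal A$ from $q_{\pi(a)}$ to $q_a$. The concatenation $x'$ of these words takes $\mathcal A$ from $q_0$ to $q_t$. Since $\mathcal A$ is correct on every stream, $O_t(q_t)$ is correct for the window of $x'$. Only the intervals with $a\in J$ meet that window. □

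**Claim 2.** *For any fixed finite set $I$ of positive times, with probability at least $1-\beta/2$,*
$$\sum_{a\in I}\lambda_ac_a(q_a)\le2|I|S+2\ln(2/\beta).$$

*Proof.* Conditioned on everything that precedes the sampling of $q_a$, Lemma 1 bounds the expectation of $e^{\lambda_ac_a(q_a)/2}$ by $2^S$. Iterating gives $\mathbb E\exp\big(\frac12\sum_{a\in I}\lambda_ac_a(q_a)\big)\le2^{|I|S}$. Now apply Markov's inequality. □

At most $\lceil w/B\rceil$ members of $J$ are multiples of $B$. At most $h$ are not, because each step from such a member clears one of the lowest $h$ binary digits. Apply Claim 2 to these two subsets of $J$, divide by their respective values of $\lambda_a$, and add. With Claim 1, this gives part 2.

For privacy, let $x$ and $x'$ differ only at time $t^*$, and fix a sequence of states $q_1,\dots,q_T$. Its probability is the product of the sampling probabilities in Step 4. Once the states are fixed, the maps $\phi_t$ are the same for both streams. The factor for time $t$ can therefore differ only if $t^*\in(\pi(t),t]$, and then by a factor of at most $e^{2\lambda_t}$.

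These intervals are distinct and dyadic. Hence $t^*$ lies in at most one of each length $1,2,\dots,B$. The two products differ by a factor of at most
$$\exp\Big(2\cdot\frac\varepsilon4+2h\cdot\frac{\varepsilon}{4h}\Big)=e^\varepsilon .$$
This holds for every $T$, so it holds for the law of the infinite sequence of states. The answers are functions of the states, and part 1 follows.

For space, the algorithm keeps the events since the last multiple of $B$. It also keeps the states on the chain of $t$, down to that multiple. There are at most $h+1$ such states. If $\operatorname{len}(t+1)=2^j$, the lowest $j$ binary digits of $t$ are ones, and clearing them gives $\pi(t+1)$. So $\pi(t+1)$ lies on the stored part of the chain, and all data needed at time $t+1$ are available. This completes the proof of Theorem 1. □

Take $\beta=w^{-2}$, and take the largest allowed $B$ with $B\lceil\log|\mathcal X|\rceil\le s/2$. This gives the following.

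**Corollary 1.** *For every $s\ge2(\log w+2)S+4\lceil\log|\mathcal X|\rceil$, there is an $\varepsilon$-differentially private algorithm for $\mathcal P$ with space $s$ and distortion*
$$O\Big(\Big(\frac{w\log|\mathcal X|}{s}+\log^2w\Big)\frac S\varepsilon\Big).$$
*The bound holds simultaneously at any $w$ consecutive times, with probability at least $1-1/w$.*

Distortion $w$ can be achieved by ignoring the input, so the upper bound in (1) follows. We note four consequences.

*Small space.* Suppose $S$ and $\log|\mathcal X|$ are polylogarithmic and $\varepsilon$ is constant. Space $\sqrt w$ then gives distortion $\widetilde O(\sqrt w)$. Polylogarithmic space gives distortion $w/\log^cw$ for any constant $c$.

*Heavy hitters.* Lee & Ting (2006) estimate all window frequencies within $\gamma w$, deterministically, in $O(1/\gamma)$ words. For a universe of polynomial size, take $\gamma=w^{-1/4}$ and $s=\sqrt w$. The error is $\widetilde O(w^{3/4}/\varepsilon)$ for $\varepsilon\le1$. The exponents of Upadhyay (2019) thus follow without any privacy analysis specific to heavy hitters.

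*Continual release.* Take $w$ to be the stream length $T$, and $B\ge w$. Any statistic of sensitivity one that can be tracked deterministically within error $\eta$ in space $S$ can be released continually within error $\eta+O(S\log^2T/\varepsilon)$. Polynomial gaps between batch and continual release, such as those of Jain et al. (2023), therefore require polynomial deterministic space.

*Running time.* Step 4 takes exponential time in general. Alternatively, one can drop the buffer and maintain all scores for the current dyadic interval of each length, using the recurrence
$$c'(q')=\min\{c(q)+\mathbf 1[b\ne x_t]:U_t(q,b)=q'\}.$$
With $B\ge w$, this gives distortion $O(S\log^2w/\varepsilon)$ in space $O(2^S\log^2w)$. The time per event is polynomial in $2^S$, $|\mathcal X|$, $\log w$ and the update time of $\mathcal A$. For a fixed finite automaton, space and distortion are both polylogarithmic.

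### 3.2. Space Lower Bound for a Single Output

The term $w/B$ in Theorem 1 arises because every block is perturbed separately. We now show that no algorithm can avoid this accumulation.

**Theorem 2.** *There is $\Gamma=2^{O(\log w/\log\log w)}$ with the following property. For all sufficiently large $w$ and every integer $1\le m\le w/\Gamma$, there are a total function $f$, on events of $O(\log^2w)$ bits, and a time $T\le w/2$ such that:*

1. *A deterministic sliding window algorithm computes $f$ exactly in space $S=O(m\log^4w)$.*
2. *Let $0<\varepsilon\le1$, $\delta\le e^{-6m}/(4w)$ and $1\le s_0\le w/\Gamma$. Let $\mathfrak M$ be an $(\varepsilon,\delta)$-differentially private algorithm with space $s_0$ that gives one output, at time $T$. Then on some stream, with probability greater than $1/2$, its distortion is at least*
$$\frac w\Gamma\min\Big\{1,\frac m{\varepsilon s_0}\Big\}.$$

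Taking $m=\Theta(S/\log^4w)$ and $\delta=0$ gives the lower bound in (1). For $m=1$ and $\varepsilon=1$, the function is easy under either constraint alone. It is computable exactly in polylogarithmic space, and privately with polylogarithmic distortion in space $\widetilde O(w)$. Under both constraints, the space or the distortion must be at least $w^{1/2-o(1)}$.

The proof has four steps. We construct a code that can be read in one pass (Lemma 2). We define $f$ and show that it tolerates many changes (Lemma 3). We show that a small memory cannot produce an answer without its hint (Lemmas 4 and 5). Finally, we apply privacy.

Let $\ell=\lceil\log w\rceil$, and let $\mathcal X$ be the field with $2^{4\ell^2}$ elements. Let $\mathbb K$ be its extension of degree $m$. An element of $\mathbb K$ is thus $m$ events, or $k=4m\ell^2$ bits. Set
$$\Lambda=\ell\cdot3^{1+\lceil\log_\ell w\rceil},\qquad W=\Big\lfloor\frac{w}{2\ell^2}\Big\rfloor,\qquad\Gamma=96\Lambda\ell\cdot\frac wW .$$

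**A code that can be read in one pass.** We use two kinds of queries to a vector $a=(a_0,\dots,a_{N-1})\in\mathbb K^N$. A *lookup* asks for an entry $a_i$. An *evaluation* at $\alpha\in\mathbb K$ asks for $\sum_ia_i\alpha^i$.

**Lemma 2.** *For $1\le N\le w$, there are an encoding $\operatorname{Enc}_N$ of $\mathbb K^N$ by words over $\mathcal X$ of a fixed length at most $\Lambda mN$, and a deterministic one-pass reader with space $O(k\ell^2)$, as follows. The reader is given a query in advance and returns an element of $\mathbb K$ on every input. If the input differs from $\operatorname{Enc}_N(a)$ in fewer than $mN$ events, it returns the correct answer for $a$.*

*Proof.* By induction on $d$, we encode $\mathbb K^{\ell^d}$ by $3m(3\ell)^d$ events, tolerating fewer than $m\ell^d$ errors. The reader returns zero whenever decoding fails.

For $d=0$, both queries ask for $a_0$. Use a Reed–Solomon code over $\mathcal X$ of dimension $m$ and length $3m$, which corrects $m$ errors. The reader stores the word and decodes it.

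For $d\ge1$, split $a$ into consecutive pieces $a^0,\dots,a^{\ell-1}$ of equal length. For each of $3\ell$ fixed distinct points $z\in\mathbb K$, write the level $d-1$ encoding of $\sum_jz^ja^j$.

Every query has the form $\sum_jc_j\psi(a^j)$, where $\psi$ is a query of the same kind at level $d-1$. For an evaluation, $c_j=\alpha^{j\ell^{d-1}}$. For a lookup, one coefficient is one and the others are zero. The reader recursively answers $\psi$ on each of the $3\ell$ parts.

Since $\psi$ is linear, the true answers are the values of the polynomial $z\mapsto\sum_j\psi(a^j)z^j$, whose degree is less than $\ell$. Fewer than $\ell$ parts contain $m\ell^{d-1}$ or more errors, so fewer than $\ell$ values are wrong. Reed–Solomon decoding recovers every $\psi(a^j)$, and hence the answer.

Finally, pad $a$ with zeros and take $d=\lceil\log_\ell N\rceil$. Then $N\le\ell^d<\ell N$, which gives the stated length and tolerance. The reader holds $O(\ell)$ elements of $\mathbb K$ at each of $O(\ell)$ levels. □

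**The function.** Call a pair $(s,r)$ of powers of two *admissible* if $mr\le s\le W/(12\Lambda\ell)$. For such a pair, let $p=2^H$ be the largest power of two with $12\Lambda\ell sp\le W$. Put
$$n=\Big\lceil\frac s{m\ell}\Big\rceil,\qquad N_j=\max\{n,r2^j\}\quad(1\le j\le H).$$
Note that $H\le\ell$, $n\le w$ and $N_j\le w$.

Take a complete binary tree with $p$ leaves. Each node occupies a segment of the stream. For any contents of that segment, the node has a *value* $(i,\alpha)$, where $i$ is a leaf in its subtree and $\alpha\in\mathbb K$.

- **A leaf $i$.** Its segment, called its *hint*, consists of $2r-1$ words of $3m$ events each. Decode each word with the reader for $\operatorname{Enc}_1$. Apply the majority vote of Boyer & Moore (1991), which stores one element and one counter, and returns the strict majority if there is one. If it returns $\alpha$, the value is $(i,\alpha)$.
- **A node of height $j\ge1$.** Its segment consists, in order, of the left child's segment, the right child's segment, a *table* and a *list*. The table and the list each have the length of $\operatorname{Enc}_{N_j}$. Let the left and right values be $(i_0,\alpha_0)$ and $(i_1,\alpha_1)$. Read the table with evaluations at $\alpha_0$ and $\alpha_1$, obtaining $y_0$ and $y_1$. Read the list with a lookup at the position of $i_0$ among the leaves of the left subtree, obtaining $z$. The value is $(i_0,y_0)$ if $z=\alpha_0$, and $(i_1,y_1)$ otherwise.

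The segment of the root is the *$(s,r)$-gadget*. Since $mn\le2s$ and $mr\le s$, its length is at most
$$6mrp+\sum_{j=1}^H\frac p{2^j}\cdot2\Lambda m(n+r2^j)\le6sp+2\Lambda p(2s+s\ell)\le12\Lambda\ell sp\le W .$$

A *frame* consists of one gadget for each admissible pair, in a fixed order. There are at most $\ell^2$ pairs, so a frame has length $T\le w/2$. Cut the stream into consecutive frames. At time $t\ge T$, define $f$ as the tuple of root values in the last complete frame. Before time $T$, let $f$ be constant. The last complete frame lies inside the window, so $f$ is a total function in the sense of Definition 1.

This definition is already a one-pass deterministic algorithm. It holds $O(H+1)$ node values, a constant number of readers, and the root values of two frames. Its space is $O(k\ell^2)=O(m\log^4w)$, which proves part 1 of Theorem 2.

**Honest gadgets.** Choose a key $\kappa_i\in\mathbb K$ for each leaf $i$, and a polynomial $F_v$ over $\mathbb K$ of degree less than $n$ for each internal node $v$. Define the key of $i$ at each of its ancestors by
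$$\kappa_i(i)=\kappa_i,\qquad\kappa_i(v)=F_v(\kappa_i(v')),$$
where $v'$ is the child of $v$ whose subtree contains $i$. The corresponding *honest* gadget is filled in as follows, with vectors padded by zeros.

- The hint of $i$ is $2r-1$ copies of $\operatorname{Enc}_1(\kappa_i)$.
- The table of $v$ encodes the coefficients of $F_v$.
- The list of $v$ encodes the keys $\kappa_i(v')$, where $v'$ is the left child of $v$ and $i$ ranges over the leaves of its subtree.

A value at $v$ is *genuine* if it equals $(i,\kappa_i(v))$ for some leaf $i$ in the subtree of $v$.

**Lemma 3 (Tolerance doubles at each level).** *If the segment of a node $v$ of height $j$ differs from the honest one in fewer than $mr2^j$ events, then its value is genuine.*

*Proof.* At a leaf $i$, at most $r-1$ words contain $m$ or more errors. At least $r$ of the $2r-1$ words therefore decode to $\kappa_i$, and the vote returns $\kappa_i$.

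Let $j\ge1$. Since $N_j\ge r2^j$, all queries to the table and the list are answered correctly. Thus $z=\alpha_0$ exactly when the left value is genuine. In that case, $(i_0,F_v(\alpha_0))$ is genuine at $v$.

Otherwise, by induction, the left segment contains at least $mr2^{j-1}$ changes. The right segment then contains fewer than $mr2^{j-1}$ changes, so the right value is genuine. Hence so is $(i_1,F_v(\alpha_1))$. □

**An answer cannot be found without its hint.** For random variables $A$ and $Z$, let
$$G(A\mid Z)=\mathbb E_z\max_a\Pr[A=a\mid Z=z]$$
be the best probability of guessing $A$ from $Z$. Replacing $Z$ by a function of $Z$ cannot increase it.

**Lemma 4 (One table).** *Let $F$ be a uniformly random polynomial over $\mathbb K$ of degree less than $n$. Let $(\sigma,\alpha,Z)$ be finite random variables, jointly independent of $F$, with $\alpha\in\mathbb K$. Let $\sigma'$ be a function of $(\sigma,F)$ that takes at most $2^s$ values. Then*
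$$G\big(F(\alpha)\mid\sigma',\alpha,Z\big)\le n\,2^{s/n}\,G(\alpha\mid\sigma).$$

*Proof.* Fix a guessing rule $\Phi$ and condition on a value of $\sigma$. Let $\mu=\max_a\Pr[\alpha=a\mid\sigma]$, so that $\mu\ge1/|\mathbb K|$. For each possible value $b$ of $\sigma'$, put
$$A_b(F)=\Pr_{\alpha,Z}\big[\Phi(b,\alpha,Z)=F(\alpha)\mid\sigma\big].$$
Then $\mathbb E_F[A_b(F)^n]$ is the probability that $\Phi(b,\cdot,\cdot)$ is correct on all of $n$ independent draws $(\alpha_u,Z_u)$ from the conditional distribution.

Reveal the draws in order, each followed by $F(\alpha_u)$. Given everything revealed earlier, $\alpha_u$ repeats an earlier point with probability at most $(n-1)\mu$. If it is new, then $F(\alpha_u)$ is uniform, because the values of $F$ at up to $n$ distinct points are independent and uniform. The guess is then correct with probability $1/|\mathbb K|\le\mu$. Hence $\mathbb E_F[A_b(F)^n]\le(n\mu)^n$.

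By Jensen's inequality, the conditional success probability of $\Phi$ is
$$\mathbb E_F\big[A_{\sigma'}(F)\big]\le\Big(\sum_b\mathbb E_F\big[A_b(F)^n\big]\Big)^{1/n}\le2^{s/n}n\mu .$$
Averaging over $\sigma$ proves the lemma. □

Let $x$ be a frame whose $(s,r)$-gadget is honest, with all $\kappa_i$ and $F_v$ independent and uniform, and whose other events are zero. Let $x^{(i)}$ be $x$ with the hint of leaf $i$ replaced by zeros. Write $Y_i=(i,\kappa_i(\mathrm{root}))$. For an algorithm $\mathfrak M$, write $\mathfrak M'$ for the component of its output that corresponds to this gadget.

**Lemma 5 (All tables).** *If $\mathfrak M$ has space at most $s$, then $\Pr[\mathfrak M'(x^{(i)})=Y_i]\le2^{-2m\ell^2}$ for every leaf $i$.*

*Proof.* Fix the random string of $\mathfrak M$, and run it on $x^{(i)}$. Let $v_0=i,v_1,\dots,v_H$ be the path to the root, and put $\alpha_j=\kappa_i(v_j)$. For $j<H$, let $\sigma_j$ be the memory just before the table of $v_{j+1}$. Let $\sigma_H$ be the output.

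The tables and lists on this path arrive in the order: table of $v_1$, list of $v_1$, table of $v_2$, list of $v_2$, and so on. In $x^{(i)}$, the key $\kappa_i$ can affect only these lists. So $\sigma_0$ is independent of $\kappa_i$, and $G(\alpha_0\mid\sigma_0)=2^{-k}$.

Fix $j\ge1$, and let $Z$ consist of all leaf keys and all polynomials other than $F_{v_j}$. The polynomial $F_{v_j}$ can affect only the table of $v_j$ and the lists of $v_{j+1},\dots,v_H$. Therefore $\sigma_{j-1}$ is a function of $Z$. So is $\alpha_{j-1}$, and the triple $(\sigma_{j-1},\alpha_{j-1},Z)$ is independent of $F_{v_j}$.

Let $\sigma'$ be the memory just after the table of $v_j$. It is a function of $(\sigma_{j-1},F_{v_j})$. All events between that moment and the moment defining $\sigma_j$ are determined by $Z$. Thus $\sigma_j$ is a function of $(\sigma',Z)$. Since $\alpha_j=F_{v_j}(\alpha_{j-1})$, Lemma 4 gives
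$$G(\alpha_j\mid\sigma_j)\le G(\alpha_j\mid\sigma',\alpha_{j-1},Z)\le n2^{s/n}\,G(\alpha_{j-1}\mid\sigma_{j-1}).$$
Using $H\le\ell$, $n\le2^\ell$ and $s/n\le m\ell$, we conclude that
$$G(\alpha_H\mid\sigma_H)\le2^{\ell^2+m\ell^2-4m\ell^2}\le2^{-2m\ell^2}.\qquad\square$$

*Proof of Theorem 2, part 2.* Replace $s_0$ by $\max\{s_0,m\}$, and then $\varepsilon$ by $\max\{\varepsilon,m/s_0\}$. The hypotheses still hold and the claimed bound is unchanged. We may therefore assume that $m\le\varepsilon s_0$.

Choose powers of two $s\in[s_0,2s_0)$ and $r\in(1/(2\varepsilon),1/\varepsilon]$. This pair is admissible, because $mr\le s_0\le s$ and $s<2w/\Gamma=W/(48\Lambda\ell)$. By the maximality of $p$,
$$mrp>m\cdot\frac1{2\varepsilon}\cdot\frac W{48\Lambda\ell s_0}=\frac w\Gamma\cdot\frac m{\varepsilon s_0}.\tag{2}$$

Run $\mathfrak M$ on the random frame $x$ for this pair. By Lemma 3, if the output has distortion less than $mrp$, then $\mathfrak M'(x)=Y_i$ for some $i$.

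The streams $x$ and $x^{(i)}$ differ in at most $g=3m(2r-1)$ events, and $\varepsilon g\le6m$. For each fixed choice of keys and polynomials, applying Definition 2 at most $g$ times gives
$$\Pr[\mathfrak M'(x)=Y_i]\le e^{6m}\big(\Pr[\mathfrak M'(x^{(i)})=Y_i]+g\delta\big).$$
Average over the keys and polynomials, apply Lemma 5, and sum over the $p$ leaves. The hints are disjoint parts of the frame, so $pg\le w$. For large $w$ we obtain
$$\Pr[\text{distortion}<mrp]\le w\,e^{6m}2^{-2m\ell^2}+w\,e^{6m}\delta<\tfrac14+\tfrac14 .$$
Some fixed frame satisfies the same inequality. Together with (2), this completes the proof of Theorem 2. □

### 3.3. Space Lower Bound for Randomized Algorithms

Claim 1 needs $\mathcal A$ to be correct on a stream chosen with knowledge of its state. A randomized algorithm need not have this property. The next result shows that no other transformation can remove the restriction for general problems.

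**Theorem 3.** *For all sufficiently large $w$, there are $N=w^{1-o(1)}$ and a sliding window problem, on events of $O(\log^2w)$ bits, such that:*

1. *A randomized algorithm with space $O(\log^5w)$ is correct, on every stream and at each time, with probability at least $1-1/w$.*
2. *An $\varepsilon$-differentially private algorithm with space $\widetilde O(w)$ has distortion $O(\log^2w/\varepsilon)$ at each time with probability at least $1-1/w$.*
3. *Every $(1,1/w)$-differentially private algorithm with space at most $N$ has, on some stream, distortion at least $N/2$ with probability greater than $1/2$. This holds even for one output at a known time.*

*Proof.* Take $m=1$, so that $\mathbb K=\mathcal X$, and put $N=\lfloor w/(6\Lambda)\rfloor$. A frame now consists of $N$ single-event hints $u_1,\dots,u_N$, a table and a list. The last two each have the length of $\operatorname{Enc}_N$, so the frame has length at most $3\Lambda N\le w/2$.

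Consider the last complete frame. Let $z_i$ be the reader's answer to the $i$-th lookup on the list. Let $y_i$ be its answer to the evaluation at $z_i$ on the table. Every pair $(i,y_i)$ is a correct answer. The answer $\bot$ is also correct if $u_i=z_i$ for fewer than $N/2$ indices, or if no frame is complete.

For part 1, sample $\ell$ independent uniform indices in each frame. Store their hints, evaluate the table at these hints, and look up the corresponding $z_i$. If some sampled index has $u_i=z_i$, we have computed $y_i$, and we output $(i,y_i)$. Otherwise we output $\bot$. This is wrong with probability at most $2^{-\ell}$.

For part 2, store each frame. Apply Lemma 1 once, with $\lambda=\varepsilon/2$, to the map that sends the frame to $(1,y_1)$. Repeat the result until the next frame is complete. Each event is used once, which gives privacy. The map has at most $2^{4\ell^2}$ values, so Markov's inequality gives the distortion bound.

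For part 3, choose independent uniform keys $\kappa_1,\dots,\kappa_N$ and an independent uniform polynomial $F$ of degree less than $N$. Let $u_i=\kappa_i$, let the table encode $F$, and let the list encode the keys. After fewer than $N/2$ changes, all queries are still answered correctly and more than $N/2$ hints still match. Every answer with distortion less than $N/2$ at the end of this frame is therefore one of the pairs $(i,F(\kappa_i))$.

If $u_i$ is replaced by zero, the memory before the table is independent of $\kappa_i$. Fix the algorithm's random string, and apply Lemma 4 with $n=s=N$, $\alpha=\kappa_i$ and $Z=(\kappa_1,\dots,\kappa_N)$. On the modified stream, the output equals $(i,F(\kappa_i))$ with probability at most $2N2^{-k}$. By privacy and a sum over $i$, the probability of distortion less than $N/2$ on the original stream is at most
$$N\big(2eN2^{-4\ell^2}+1/w\big)<1/2 .$$
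Some fixed frame satisfies the same bound. □

## 4. Discussion and Future Work

For problems with small deterministic algorithms, the worst-case price of privacy in the sliding window model is given by (1). The upper bound answers at every step of an infinite stream, while the lower bound concerns one answer on a stream shorter than the window. Up to a factor $w^{o(1)}$, continual release and expiry therefore add nothing to that price.

Several questions remain. Our hard function is built for the proof, depends on the order of events, and has an output of polylogarithmic length or more. We do not know whether (1) is tight for one-bit outputs, or for problems that depend only on the frequency vector of the window. Theorem 3 uses a problem with many correct answers, so it leaves open whether Theorem 1 extends to randomized algorithms for total functions. It would also be useful to reduce the $w^{o(1)}$ gap, and to identify natural algorithms for which Step 4 of PRIVATE-STATE runs in time polynomial in $S$ and $B$.
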